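# The Price of Not Splitting in Dynamic Multi-Period Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Dynamic Multi-Period Routing Problem* (DMPRP) a set of customers arrives in each period, and every customer must be visited in that period or the next. The goal is to minimize the total tour length. An online algorithm is *non-splitting* if it keeps each arriving set together. We ask what this restriction costs a deterministic algorithm when the offline optimum is free to split.

For $T\ge2$ periods in the Euclidean plane, the best competitive ratio of a deterministic non-splitting algorithm is exactly $2-1/(4\cos^2\frac{\pi}{T+2})$. This is $3/2$, the golden ratio and $5/3$ for two, three and four periods, and it tends to $7/4$. For every $T\ge3$, a deterministic splitting algorithm does strictly better, and one such algorithm is $1.703$-competitive for all horizons. The upper bounds hold in every metric space, with no restriction on running time. We also construct a graph metric in which no deterministic algorithm has a ratio below $8/5$ for $T\ge6$.

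## 1 Introduction

A carrier that promises delivery within two days must decide each morning which of its new orders can wait. The simplest dispatch rules treat the orders of one day as a unit: all go out today, or all go out tomorrow. A dispatcher could also serve the orders that fit today's tour and keep the others.

The *Dynamic Multi-Period Routing Problem* (DMPRP) of Angelelli et al. [1] models this situation. Hiller et al. [7] call the two kinds of rules *non-splitting* and *splitting*, and they observe that all algorithms known to them are non-splitting. On the nonnegative real line the distinction is immaterial. In the plane with two periods it is immaterial for deterministic algorithms, since a non-splitting algorithm attains the optimal ratio $3/2$ [1]. Here we ask what happens over longer horizons. How well can a deterministic algorithm do without splitting, and from how many periods on does splitting help?

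**Related work** Angelelli et al. [1] showed that the rules IMMEDIATE and DELAY have competitive ratio 2. Their algorithm SMART is $3/2$-competitive on the nonnegative real line for any number of periods [2]. Heinz et al. [6] gave a 2-competitive algorithm for the more general Online Target Date Assignment Problem. Hiller et al. [7] studied randomized algorithms for two and three periods. For the plane with an arbitrary horizon, the best deterministic bounds we know of are $3/2$ from below and 2 from above.

Two papers obtain better ratios in neighboring models. Gassner et al. [5] consider target date assignment with general costs. They bound the ratio of SMART by $2\sqrt2-1\approx1.83$ and give a $3/2$-competitive algorithm. We could not consult their full text. As we understand their model, each period brings one request, which neither the algorithm nor the optimum may divide. Pavone et al. [9] study one arrival per step under monotone subadditive costs. They prove the optimal deterministic ratio $3/2$ when at most two requests can share a service, and they analyze randomized batching for larger groups. Our lower bounds show that a deterministic guarantee of $3/2$ does not extend to the DMPRP in general metric spaces.

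**Our results** Put

$$\rho_T=\frac{1}{4\cos^2\frac{\pi}{T+2}},\qquad c_T=2-\rho_T .$$

In the plane, $c_T$ is the optimal ratio of deterministic non-splitting algorithms for every $T\ge2$ (Theorems 3.1 and 4.3). Splitting lowers this ratio exactly when $T\ge3$ (Corollary 4.6). For an arbitrary horizon we obtain $7/4$ without splitting and $1.703$ with splitting, in every metric space. In general metric spaces, no deterministic algorithm beats $8/5$ when $T\ge6$ (Theorem 3.3). Table 1 collects the bounds.

| periods | non-splitting, exact (plane and general metrics) | splitting, upper bound (all metrics) | splitting, lower bound (plane) | splitting, lower bound (general metrics) |
|---|---|---|---|---|
| $T=2$ | $3/2$ ([1] for the plane) | $3/2$ | $3/2$ [1] | $3/2$ [1] |
| $T=3$ | $(1+\sqrt5)/2$ | $1.58$ | $3/2$ [1] | $3/2$ [1] |
| $T\ge3$ | $c_T$ | $<c_T$ | $3/2$ [1] | $8/5$ if $T\ge6$ |
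| unbounded | $7/4$ | $1.703$ | $3/2$ [1] | $8/5$ |

*Table 1: Deterministic competitive ratios for the DMPRP.*

Our algorithms base their decisions on the growth of the offline optimum. They use a work function, a standard tool [3], and the recurrence behind $c_T$ is familiar from doubling arguments [4]. The $8/5$ bound iterates the symmetric choice used for the $3/2$ bound in [1], in the recursive manner of the diamond graphs of Imase and Waxman [8].

Section 2 fixes notation and relates tour lengths to offline optima. Section 3 contains the lower bounds and Section 4 the algorithms.

## 2 Problem definition and preliminaries

Let $(X,d)$ be a metric space with a depot $o$. For a finite set $S$ of customers, $L(S)$ is the length of a shortest closed tour from $o$ through their locations. Different customers may share a location. We have $L(\emptyset)=0$, and $L$ is monotone and subadditive. Our upper bounds use no other property of $L$.

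An instance with $T\ge2$ periods is a sequence $\sigma=(C_1,C_{1|2},\dots,C_{T-1|T},C_T)$ of finite customer sets. The set $C_{t|t+1}$ is revealed in period $t$, and each of its customers must be served in period $t$ or $t+1$. The sets $C_1$ and $C_T$ are revealed in periods 1 and $T$ and must be served at once. A period in which $S$ is served costs $L(S)$. We write

$$R_0=C_1,\qquad R_t=C_{t|t+1}\quad(1\le t<T),\qquad R_T=C_T,$$

and $R_t=\emptyset$ for all other $t$.

### 2.1 Online algorithms and competitive analysis

In period $t<T$ an online algorithm chooses a set $B\subseteq R_t$ to postpone. The choice $B=R_t$ is called DELAY and the choice $B=\emptyset$ is called IMMEDIATE. A non-splitting algorithm uses only these two.

An algorithm is *$c$-competitive* if $\mathrm{ALG}(\sigma)\le c\cdot\mathrm{OPT}(\sigma)$ for all $\sigma$, where the optimum may always split. For results with a fixed $T$, the algorithm may depend on $T$. As is usual in competitive analysis, its running time is not restricted.

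### 2.2 The optimal cost of a prefix

Set $F_t(\emptyset)=0$ for $t<0$. For $t\ge0$ and $B\subseteq R_t$ define

$$F_t(B)=\min_{B'\subseteq R_{t-1}}\Big\{F_{t-1}(B')+L\big(B'\cup(R_t\setminus B)\big)\Big\}.$$

This is the least cost up to period $t$ of a schedule that postpones $B$ in period $t$, where we allow a tour in an auxiliary period 0. Put $O_t=F_t(\emptyset)$ and $\delta_t=O_t-O_{t-1}$. These quantities are known in period $t$.

**Lemma 2.1** *For $t\ge0$ and $B\subseteq R_t$,*

$$O_{t-1}=F_t(R_t)\le F_t(B)\le O_t\le F_t(B)+L(B).$$

*In particular $\delta_t\ge0$, and $O_t=O_T\le\mathrm{OPT}(\sigma)$ for $t\ge T$.*

*Proof.* The first two inequalities follow from monotonicity and the third from subadditivity. Further, $F_t(R_t)=\min_{B'}\{F_{t-1}(B')+L(B')\}$. By the third inequality for $t-1$, this minimum is attained at $B'=\emptyset$ and equals $O_{t-1}$. For $t>T$ we have $R_t=\emptyset$, so $O_t=O_{t-1}$. Finally, every feasible solution is among the schedules over which $O_T$ minimizes. □

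For $t\ge0$ let

$$G_t=\min\{F_{t-1}(B): B\subseteq R_{t-1},\ F_{t-1}(B)+L(B)\le O_t\}.$$

The set $B=\emptyset$ qualifies, and $G_t\ge O_{t-2}$ by Lemma 2.1. The value $G_t$ is also known in period $t$.

**Lemma 2.2** *For $t\ge0$ and $B\subseteq R_{t+1}$,*

$$L\big(R_t\cup(R_{t+1}\setminus B)\big)\le F_{t+1}(B)-G_t .$$

*Proof.* Choose $B'\subseteq R_t$ attaining $F_{t+1}(B)$, and then $B''\subseteq R_{t-1}$ attaining $F_t(B')$. Then

$$F_{t+1}(B)=F_{t-1}(B'')+L\big(B''\cup(R_t\setminus B')\big)+L\big(B'\cup(R_{t+1}\setminus B)\big).$$

The two tours together cover $R_t\cup(R_{t+1}\setminus B)$. Moreover $F_{t-1}(B'')+L(B'')\le F_t(B')\le O_t$, so $F_{t-1}(B'')\ge G_t$. □

In particular, $L(R_t)\le\delta_{t-1}+\delta_t$ and $L(R_{t-1}\cup R_t)\le\delta_{t-2}+\delta_{t-1}+\delta_t$. Serving every set separately therefore pays each increment at most twice. Serving $R_{t-1}$ together with $R_t$ removes one copy of $\delta_{t-1}$ from this bound.

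## 3 Lower bounds for deterministic algorithms

We begin with non-splitting algorithms. The adversary makes consecutive sets overlap, so that the algorithm visits almost every location twice.

**Theorem 3.1** *For $T\ge2$ periods in the Euclidean plane, every deterministic non-splitting algorithm has competitive ratio at least $c_T$. For an unbounded horizon the ratio is at least $7/4$.*

*Proof.* Let $\theta=\pi/(T+2)$, $S_t=(2\cos\theta)^t\sin(t\theta)$ and $w_t=S_t-S_{t-1}$. The identity $\sin((t+1)\theta)=2\cos\theta\sin(t\theta)-\sin((t-1)\theta)$ gives

$$w_t=\rho_TS_{t+1}. \tag{1}$$

Hence $w_1,\dots,w_T>0$ and $w_{T+1}=0$. Also $S_t=w_1+\dots+w_t$ and $S_{T+1}=S_T$.

Place the depot at the origin and consider the grid points $(u/n^2,v/n^2)$ with $1\le u\le n$ and $v\ge1$. Let $Q_1$ consist of the first $\lceil nw_1\rceil$ rows, $Q_2$ of the next $\lceil nw_2\rceil$ rows, and so on up to $Q_T$. For every index set $J$,

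$$\sum_{j\in J}w_j\le L\Big(\bigcup_{j\in J}Q_j\Big)\le\sum_{j\in J}w_j+O(1/n).$$

The lower estimate holds because all points, including the depot, are at least $1/n^2$ apart. For the upper estimate, traverse each block row by row and note that all points lie within $O(1/n)$ of the depot. Below we omit the error terms, which vanish as $n\to\infty$.

The adversary releases $R_0=Q_1$, and then $R_t=Q_t\cup Q_{t+1}$ for $t=1,\dots,T-1$, as long as the algorithm applies DELAY.

*Case 1: The algorithm first applies IMMEDIATE in period $t\le T-1$.* The adversary releases $R_{t+1}=Q_{t+1}$ and nothing afterwards. The algorithm visits $Q_t$ once and each other block among $Q_1,\dots,Q_{t+1}$ twice, at cost $2S_{t+1}-w_t$. Visiting $Q_j$ in period $j$ is feasible and costs $S_{t+1}$. By (1) the ratio is at least $2-\rho_T$.

*Case 2: The algorithm always applies DELAY.* The adversary sets $R_T=\emptyset$. The algorithm pays $2S_T-w_T$, and the optimum pays at most $S_T=S_{T+1}$. Again (1) gives the ratio $2-\rho_T$.

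The last claim follows from $c_T\to7/4$. □

A splitting algorithm defeats this construction by postponing only $Q_{t+1}$. To obtain a bound for all algorithms, we need a space in which the adversary can hide the right split.

The space consists of the depot and layers $0,\dots,5$. Every point $q\ne o$ has a *radius* $r(q)\in\{4,5,6\}$ and a finite set of *parents* in the preceding layer. Points of layer 0 have no parents. We require that any one or two parents of $q$ have total radius at most $2r(q)$. Each layer contains countably infinitely many points for every choice of radius and parent set meeting this condition.

Join each $q$ to the depot and to each of its parents by an edge of length $r(q)$. Let $X^*$ be this graph with its shortest-path metric. An *ancestor* of $q$ is a point reached from $q$ by one or more steps to a parent.

**Lemma 3.2** *In $X^*$ we have $d(o,q)=r(q)$. If $p$ is a parent of $q$, then $d(p,q)=r(q)$. If $p,q$ are distinct points of the layers and neither is an ancestor of the other, then $d(p,q)=r(p)+r(q)$.*

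*Proof.* Put $r(o)=0$. Along any edge, $r$ changes by at most the length of the edge, so $d(o,q)=r(q)$. Hence a walk from $p$ to $q$ through $o$ has length at least $r(p)+r(q)$.

Consider a simple path from $p$ to $q$ avoiding $o$. If some vertex lies between two of its parents, replacing it by $o$ does not increase the length, and the previous bound applies. Otherwise the path first makes steps to parents and then steps to children. If both kinds occur, its first edge has length $r(p)$ and its last edge has length $r(q)$. If only one kind occurs, one endpoint is an ancestor of the other, and for a parent the path is a single edge. The edges of the graph give the matching upper bounds. □

**Theorem 3.3** *For $T\ge6$ periods in $X^*$, every deterministic online algorithm, splitting or not, has competitive ratio at least $8/5$.*

*Proof.* Let $(a_0,a_1,a_2)=(4,4,5)$ and $(b_0,b_1)=(4,6)$. Then $a_k\le b_k$ and $a_k+b_k=2a_{k+1}$ for $k=0,1$.

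*The adversary.* There are three rounds $k=0,1,2$. Round $k$ starts with a set $A_k\subseteq R_{2k}$ of $n_k$ points of radius $a_k$ in layer $2k$. Initially $A_0=R_0$ and $n_0$ is large.

In period $2k+1$ the adversary releases $2n_k$ *twins*, each with radius $a_k$ and parent set $A_k$. If $k<2$, it also releases $n_k$ *spikes*, each with radius $b_k$ and no parents. Suppose the algorithm serves $i_k$ twins in this period, and let $u_k=\min\{i_k,n_k\}$. The adversary selects a set $K_k$ of $n_k$ twins, of which $u_k$ have just been served.

If $k<2$, then in period $2k+2$ the adversary releases, for each spike $e$, four *links* with radius $a_{k+1}$ and parent set $K_k\cup\{e\}$. Suppose the algorithm serves $j_e$ of these four in this period. The adversary *marks* two of the four, of which $\min\{j_e,2\}$ have just been served. Let $m_k=\sum_e\min\{j_e,2\}$. The $m_k$ marked links that were served are *repeated*, that is, $R_{2k+3}$ also contains a new customer at each of them. The other marked links form $A_{k+1}$. Thus

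$$n_{k+1}=2n_k-m_k. \tag{2}$$

Finally, $R_6$ repeats the $u_2$ served twins of $K_2$. All later sets are empty.

*The online cost.* A point is repeated only after the algorithm has served it, so the customers of an online tour occupy distinct points. A repeated point is not an ancestor of any released point. All other points of $R_{t-1}\cup R_t$ lie in layers $t-1$ and $t$. Hence, within an online tour, an ancestor of a point is always its parent.

By Lemma 3.2, a tour therefore costs twice the sum of its radii minus its *savings*, where each consecutive pair consisting of a parent and its child saves the radius of the parent. Every point has two neighbors on a tour, which gives the following bounds.

- In period $2k+1$ only pairs of a point of $A_k$ and a twin save anything. The savings are at most $2a_ku_k$.
- In period $2k+2$ with $k<2$, at most $n_k-u_k$ points of $K_k$ are still pending, and a spike $e$ is adjacent to at most $\min\{j_e,2\}$ of its links. The savings are at most $2a_k(n_k-u_k)+b_km_k$.
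- From period 6 on there are no savings.

We charge the repeated customers to the round that creates them. The twins, spikes, links and repetitions of round $k<2$ then contribute at least

$$4a_kn_k+2b_kn_k+8a_{k+1}n_k+2a_{k+1}m_k-(2a_kn_k+b_km_k)=12a_{k+1}n_k+a_km_k .$$

Round 2 contributes at least $4a_2n_2+2a_2u_2-2a_2u_2=4a_2n_2$, and $R_0$ contributes $2a_0n_0$. With (2) we obtain

$$\mathrm{ALG}\ge8n_0+(48n_0+4m_0)+(60n_1+4m_1)+20n_2=64n_0+64n_1+16n_2 .$$

*The offline cost.* In period $2k+1$, visit the points of $A_k$ alternately with the $n_k$ twins outside $K_k$. This costs at most $(2n_k+1)a_k$. If $k\ge1$, also visit each of the $m_{k-1}$ repeated links at cost $2a_k$, which serves both customers there. By (2), periods 1, 3 and 5 cost at most $8n_0+4$, $16n_0+4$ and $20n_1+5$.

In period $2k+2$ with $k<2$, go through the spikes one at a time. For a spike $e$, visit a new point of $K_k$, an unmarked link of $e$, the spike $e$, and the other unmarked link of $e$, in this order. The whole tour costs at most $4a_{k+1}n_k+a_k$. So periods 2 and 4 cost at most $16n_0+4$ and $20n_1+4$.

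In period 6, visit $K_2$ at cost $10n_2$. This also serves $R_6$. Altogether,

$$\mathrm{OPT}\le40n_0+40n_1+10n_2+21 .$$

Thus $\mathrm{ALG}\ge\frac85(\mathrm{OPT}-21)$. Since $\mathrm{OPT}\ge L(R_0)=8n_0$, the claim follows as $n_0\to\infty$. □

## 4 Deterministic algorithms

Both algorithms have parameters $\rho\in(0,1)$ and $\beta_0,\beta_1,\ldots\in[\rho,1]$. We write $\kappa_t=\beta_t-\rho$ and aim for the ratio $c=2-\rho$.

In period $T$ an algorithm must serve everything. For the analysis we let it follow its rule in that period too, and continue on the empty sets $R_{T+1},R_{T+2},\dots$. By subadditivity this can only increase its cost. Let $P_t$ be the cost of this extended run up to period $t$. Period 0 counts as an application of DELAY, with $P_0=0$.

Call period $t$ *balanced* if

$$P_t\le G_t+(1-\rho)O_{t-1}+\kappa_t\delta_t . \tag{3}$$

Period 0 is balanced. The next lemma shows that it suffices to return to a balanced period again and again.

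**Lemma 4.1** *If some period $t\ge T-1$ is balanced, then $\mathrm{ALG}(\sigma)\le c\cdot\mathrm{OPT}(\sigma)$.*

*Proof.* We have $\mathrm{ALG}(\sigma)\le P_t+L(R_t\cup R_{t+1})$. By Lemma 2.2, (3) and $\kappa_t\le1-\rho$, this is at most $O_{t+1}+(1-\rho)O_t$. Lemma 2.1 completes the proof. □

When period $t\ge1$ is under discussion, we abbreviate

$$x=\delta_{t-1},\quad y=\delta_t,\quad z=\delta_{t+1},\quad\beta=\beta_{t-1},\quad\Delta=\rho y-(1-\beta)x .$$

For $B\subseteq R_t$ we put

$$s(B)=F_t(B)-O_{t-1},\qquad\mu(B)=F_t(B)+L(B)-O_t,$$

and we let

$$H=\min_{B\subseteq R_t}\{s(B)+\kappa_{t+1}\mu(B)\}.$$

By Lemma 2.1, $s$, $\mu$ and $H$ are nonnegative, and $s(R_t)=\mu(\emptyset)=0$. All these quantities except $z$ are known in period $t$.

**Lemma 4.2** *Suppose that period $t-1$ is balanced.*

1. *If $\beta x\le\kappa_ty$, then DELAY in period $t$ makes period $t$ balanced.*
2. *If $\Delta\le H$, then IMMEDIATE in period $t$, followed by DELAY, makes period $t+1$ balanced.*
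3. *If $\Delta+\mu(B)\le\kappa_{t+1}z$, then postponing $B$ in period $t$, followed by DELAY, makes period $t+1$ balanced.*
4. *If $\beta x+s(B)+\rho z\le(1-\rho)y$, then postponing $B$ in period $t$, followed by IMMEDIATE and then DELAY, makes period $t+2$ balanced.*

*Proof.* If $B$ is postponed in period $t$, that period costs at most $F_t(B)-G_{t-1}$ by Lemma 2.2. Adding (3) for period $t-1$ gives

$$P_t\le cO_{t-1}-(1-\beta)x+s(B). \tag{4}$$

Since $G_t\ge O_{t-2}$, the right-hand side of (3) is at least $cO_{t-1}-x+\kappa_ty$. Taking $B=R_t$ in (4) proves part 1.

Suppose DELAY is applied in period $t+1$. Since $s(B)+L(B)=y+\mu(B)$, we get

$$P_{t+1}=P_t+L(B)\le cO_{t-1}-(1-\beta)x+y+\mu(B).$$

The right-hand side of (3) for period $t+1$ equals $cO_{t-1}+(G_{t+1}-O_{t-1})+(1-\rho)y+\kappa_{t+1}z$. So period $t+1$ is balanced whenever

$$\Delta+\mu(B)\le(G_{t+1}-O_{t-1})+\kappa_{t+1}z . \tag{5}$$

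Part 3 follows from $G_{t+1}\ge O_{t-1}$.

For part 2, let $B'\subseteq R_t$ attain the minimum in the definition of $G_{t+1}$. Then $G_{t+1}-O_{t-1}=s(B')$ and $\mu(B')\le z$. Hence the right-hand side of (5) is at least $H$, while for $B=\emptyset$ its left-hand side is $\Delta$.

In part 4, period $t+1$ costs at most $L(R_t\cup R_{t+1})\le x+y+z$, and period $t+2$ costs nothing. By (4),

$$P_{t+2}\le cO_{t-1}+\beta x+s(B)+y+z .$$

The right-hand side of (3) for period $t+2$ is at least $O_t+(1-\rho)O_{t+1}=cO_{t-1}+y+(1-\rho)(y+z)$. The hypothesis says that the first bound does not exceed the second. □

### 4.1 Non-splitting algorithms

The first algorithm resembles SMART, but it compares increments of the optimum where SMART compares tour lengths.

> **Algorithm** INCR
> In period $t$, apply DELAY if IMMEDIATE was applied in period $t-1$ or if $\beta_{t-1}\delta_{t-1}\le\kappa_t\delta_t$. Otherwise apply IMMEDIATE.

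**Theorem 4.3** *In every metric space, INCR with suitable parameters is $c_T$-competitive for $T\ge2$ periods. With $\rho=1/4$ and $\beta_t=1/2$ for all $t$, it is $7/4$-competitive for every number of periods.*

*Proof.* We first show that INCR is $(2-\rho)$-competitive whenever

$$\beta_t(1-\beta_{t-1})\ge\rho\qquad(1\le t\le T-1). \tag{6}$$

Let $t\le T-1$, and suppose that period $t-1$ is balanced and used DELAY. If DELAY is applied in period $t$, then period $t$ is balanced by Lemma 4.2(1).

Otherwise $\kappa_ty<\beta x$. Condition (6) is equivalent to $\kappa_t(1-\beta)\ge\rho\beta$. Hence $\kappa_t>0$ and $\rho y<\rho\beta x/\kappa_t\le(1-\beta)x$, so $\Delta<0\le H$. The algorithm applies IMMEDIATE and then DELAY, and period $t+1$ is balanced by Lemma 4.2(2). Starting from period 0, we thus reach a balanced period with index at least $T-1$, and Lemma 4.1 applies.

The parameters $\rho=1/4$ and $\beta_t=1/2$ satisfy (6) for all $t$. For a fixed $T$, take $\theta=\pi/(T+2)$, $\rho=\rho_T$ and

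$$\beta_t=\frac{\sin((t+1)\theta)}{2\cos\theta\,\sin((t+2)\theta)}=\frac{1-\tan\theta\cot((t+2)\theta)}{2}\qquad(0\le t\le T-1), \tag{7}$$

with $\beta_t=1$ for larger $t$. The values (7) increase strictly from $\beta_0=\rho_T$ to $\beta_{T-1}=1$. Moreover,

$$1-\beta_{t-1}=\frac{\sin((t+2)\theta)}{2\cos\theta\,\sin((t+1)\theta)},$$

so (6) holds with equality. □

For an unbounded horizon the rule is simple. After a DELAY, serve everything unless the latest increment of the optimum is at least twice the previous one.

### 4.2 Splitting algorithms

Splitting lets an algorithm put off part of its decision. If $H$ is small, some set $B$ has both $s(B)$ and $\mu(B)$ small. After postponing $B$, the algorithm sees $z$ and can then choose between parts 3 and 4 of Lemma 4.2. If $H$ is large, no such set exists. The optimum is subject to the same limitation, and part 2 shows that IMMEDIATE is then safe.

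> **Algorithm** SPLIT
> In period $t$, use the first rule that applies.
> 1. If DELAY would make period $t$ balanced, apply DELAY.
> 2. If period $t-1$ is balanced and $H<\Delta$, postpone a set $B\subseteq R_t$ attaining $H$.
> 3. Apply IMMEDIATE.

Assume $\kappa_t>0$ for $t\ge1$, and let

$$\gamma_t=\max\Big\{1+\frac{\rho}{\kappa_t},\ \frac{\rho}{\kappa_t}+\frac{\rho}{\kappa_t^2},\ \frac{1-\rho}{\rho}\Big\}.$$

The next result shows that SPLIT tolerates a violation of (6).

**Proposition 4.4** *In every metric space, SPLIT is $(2-\rho)$-competitive for $T$ periods if*

$$\gamma_{t+1}\big(\rho-\beta_t(1-\beta_{t-1})\big)\le\beta_{t-1}(1-\beta_t)\qquad(1\le t\le T-1). \tag{8}$$

*Proof.* Let $t\le T-1$ and let period $t-1$ be balanced. By Lemma 4.1 it suffices to show that one of the periods $t$, $t+1$, $t+2$ is balanced.

If rule 1 applies in period $t$, we are done. Otherwise $\kappa_ty<\beta x$ by Lemma 4.2(1). In this case period $t$ is not balanced, because no choice is cheaper in period $t$ than DELAY.

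*Case 1: $\Delta\le H$.* The algorithm applies IMMEDIATE. By Lemma 4.2(2), rule 1 applies in period $t+1$.

*Case 2: $H<\Delta$.* The algorithm postpones a set $B$ with $s+\kappa\mu<\Delta$, where $s=s(B)$, $\mu=\mu(B)$ and $\kappa=\kappa_{t+1}$. If rule 1 applies in period $t+1$, we are done. Otherwise $\kappa z<\Delta+\mu$ by Lemma 4.2(3), and the algorithm applies IMMEDIATE in period $t+1$. With $\gamma=\gamma_{t+1}$ we have

$$s+\rho z\le\frac{\rho}{\kappa}\Delta+s+\frac{\rho}{\kappa}\mu\le\frac{\rho}{\kappa}\Delta+\max\Big\{1,\frac{\rho}{\kappa^2}\Big\}(s+\kappa\mu)\le\gamma\Delta .$$

The expression $\beta x+\gamma\Delta-(1-\rho)y$ is nondecreasing in $y$, since $\gamma\rho\ge1-\rho$. Substituting the upper bound $\beta x/\kappa_t$ for $y$ and using (8) yields

$$\beta x+\gamma\Delta-(1-\rho)y\le\frac{x}{\kappa_t}\Big(\gamma\big(\rho-\beta_t(1-\beta)\big)-\beta(1-\beta_t)\Big)\le0 .$$

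So the hypothesis of Lemma 4.2(4) holds, and rule 1 applies in period $t+2$. □

**Theorem 4.5** *In every metric space, SPLIT with suitable parameters is*

1. *$1.703$-competitive for every number of periods, with parameters independent of $T$;*
2. *$1.58$-competitive for $T=3$;*
3. *$c'_T$-competitive for each $T\ge3$, where $c'_T<c_T$ depends only on $T$.*

*Proof.* For part 1, take $\rho=0.297$ and $\beta_t=0.63$ for all $t$. Then $\kappa_t=0.333$, $\gamma_t<3.6$ and $\beta_t(1-\beta_t)=0.2331$. Condition (8) holds because

$$3.6\,(0.297-0.2331)=0.23004<0.2331 .$$

For part 2, take $\rho=\beta_0=0.42$, $\beta_1=0.58$ and $\beta_t=1$ for $t\ge2$. For $t=2$ both sides of (8) vanish. For $t=1$ we have $\gamma_2<2$ and

$$2\,(0.42-0.58^2)=0.1672<0.1764=0.42^2 .$$

For part 3, let $\rho$ vary near $\rho_T$. Set $\beta_0=\rho$ and $\beta_t=1$ for $t\ge T-1$, and define $\beta_{t-1}=1-\rho/\beta_t$ for $t=T-1,\dots,2$. The left-hand side of (8) then vanishes for $2\le t\le T-1$.

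At $\rho=\rho_T$ these parameters coincide with (7). Since $T\ge3$, they satisfy $\rho<\beta_1<\dots<\beta_{T-1}=1$ with $\beta_1<1$. For $t=1$, the left-hand side of (8) is then zero and the right-hand side $\rho(1-\beta_1)$ is positive. By continuity, all these strict inequalities persist for some $\rho>\rho_T$. Proposition 4.4 gives the ratio $2-\rho<c_T$. □

**Corollary 4.6** *Consider deterministic algorithms for $T\ge2$ periods in the Euclidean plane. The optimal non-splitting ratio is $c_T$. Splitting permits a strictly smaller ratio if and only if $T\ge3$.*

*Proof.* Theorems 3.1 and 4.3 give the first claim, and Theorem 4.5(3) covers $T\ge3$. For $T=2$ we have $c_2=3/2$. Angelelli et al. [1] proved that no deterministic algorithm for two periods in the plane, splitting or not, has a ratio below $3/2$ (see also [7, Table 1]). □

## 5 Conclusion

We determined the optimal deterministic non-splitting ratio for the DMPRP in the plane for every number of periods. It stays below $7/4$, and splitting improves on it as soon as there are three periods. In general metric spaces, even splitting cannot recover the ratio $3/2$ that is attainable on the nonnegative real line.

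We have not determined the optimal ratio of deterministic splitting algorithms. For an unbounded horizon it lies between $8/5$ and $1.703$ in general metric spaces, and between $3/2$ and $1.703$ in the plane. The construction of Theorem 3.3 relies on pairs of points joined by many shortest paths, so a lower bound above $3/2$ in the plane would need a different construction. It is also open whether these ratios can be attained with simpler information than the work function $F_t$.
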